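\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\vol}{\mathrm{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Overfitting Threshold of Automated Mechanism Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Automated mechanism design selects a combinatorial auction by its average revenue on sampled valuations. Balcan, Sandholm, and Vitercik showed that, for affine maximizer auctions, exponentially many samples can be needed before these averages are reliable. Their hard distribution is specially built and highly correlated. For simpler auction classes, independence across items is known to remove the dependence on the number of items altogether. We determine how much it helps for affine maximizers. For a fixed number $n$ of additive bidders with bounded weight ratios, and for \emph{every} distribution with $m$ independent items and smooth densities, the sample complexity of uniform convergence to within a small constant fraction of the welfare is
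\[(n+1)^m\exp\big(-\Theta(m^{3/4})\big).\]
Thus no distribution-dependent analysis can lower the base of the exponential, even for i.i.d.\ uniform values. Below this threshold, some auction collects almost the entire welfare of the sample and is a constant factor from optimal in expectation. Above it, every auction generalizes, although the class can still have superpolynomially more parameters than there are samples. The upper bound rests on a noise-sensitivity inequality for the partition of valuation space induced by an affine maximizer.
\end{abstract}

\section{Introduction}

Revenue-optimal combinatorial auctions are known only in special cases, so auctions are often designed by computer search. In sample-based \emph{automated mechanism design} (AMD), the designer fixes a parameterized class of strategy-proof auctions, draws valuation profiles from the bidders' distribution, and looks for parameters with high average revenue on those profiles \cite{LS04,SL15}. Whatever search procedure is used, the result can be trusted if average revenue is close to expected revenue for all auctions in the class at once.

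Balcan, Sandholm, and Vitercik \cite{BSV16} asked how many samples this takes for the standard hierarchy of deterministic auction classes. For the top class, the affine maximizers, they proved an exponential upper bound and a lower bound of $\Omega(n^m)$, where $n$ is the number of bidders and $m$ the number of items. They later reduced the upper bound to the number $(n+1)^m$ of allocations times a polynomial \cite{BSV18}.\footnote{The upper bounds in both papers are written with $n^m$ in place of the number $(n+1)^m$ of allocations. For fixed $n$ these differ exponentially, and Theorem~\ref{thm:main} shows that the base $n+1$ is needed.}

The lower bound leaves open whether the exponential has anything to do with ordinary instances. In the hard distribution, exactly one bidder wants each item, and the error exhibited is a constant while the welfare is $m$. Experiments with affine maximizers commonly use independent uniform values \cite{SL15,CSD23,DSCD23}. Moreover, for additive bidders and independent items, several simpler classes have sample complexity that does not depend on $m$ at all \cite{BSV18}. One might hope for a similar improvement at the top of the hierarchy.

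We show that the available improvement over the number of allocations is a factor of $e^{\Theta(m^{3/4})}$. The answer is the same for every smooth distribution with independent items.

\subsection{The Auction Classes and the Distributions}

An \emph{affine maximizer auction} (AMA) \cite{Roberts79} multiplies each bidder's values by a weight, adds a boost to each allocation, and runs the VCG mechanism on the result. In a \emph{$\lambda$-auction} \cite{JMM07}, all weights equal one. In a \emph{virtual valuation combinatorial auction} (VVCA) \cite{LS04}, the boost is a sum of one term per bidder, each depending only on that bidder's bundle. As in \cite{BSV16}, we bound the weights: an \emph{$H$-bounded} AMA is one whose weights are within a factor $H$ of each other. We place no bound on the boosts.

Bidders are additive, with item values in $[0,1]$, so revenue lies in $[0,m]$. The $n$ values for one item form a point of $Q=[0,1]^n$.

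\begin{definition}
A distribution $\D$ over valuation profiles is \emph{item-independent} if $\D=\pi_1\times\dots\times\pi_m$, where $\pi_j$ is the law of the values for item $j$. It is \emph{$B$-smooth} if, in addition, each $\pi_j$ has a density $f_j$ on $Q$ with $1/B\le f_j\le B$ and $|f_j(x)-f_j(y)|\le B\|x-y\|_\infty$.
\end{definition}

Items need not be identically distributed, and different bidders' values for one item may be correlated. Independent uniform values are the case $B=1$.

\subsection{Summary of Results and Techniques}

Let $\cS$ consist of $N\ge1$ independent draws from $\D$. Write $\E_\cS$ for the average over $\cS$ and $\E_\D$ for the expectation. For a class $\cA$ of auctions, let
\[\err(\cA,\cS)=\sup_{A\in\cA}\big|\E_\cS[\rev_A]-\E_\D[\rev_A]\big|.\]

\begin{theorem}\label{thm:main}
Fix $n\ge1$, $B,H\ge1$, $\delta\in(0,1)$, and $0<\epsilon<1/(4B)$. There are constants $c,C,m_0>0$ such that the following holds for all $m\ge m_0$ and every $B$-smooth distribution. Let $\cA$ be the class of $\lambda$-auctions or the class of $H$-bounded AMAs.
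\begin{enumerate}
\item[(a)] If $N\le(n+1)^me^{-Cm^{3/4}}$, then $\err(\cA,\cS)>\epsilon m$ with probability at least $1-\delta$.
\item[(b)] If $N\ge(n+1)^me^{-cm^{3/4}}$, then $\err(\cA,\cS)\le\epsilon m$ with probability at least $1-\delta$.
\end{enumerate}
For VVCAs, part (a) holds with $2^m$ in place of $(n+1)^m$.
\end{theorem}

Since $2^m\,\mathrm{poly}(n,m)$ samples suffice for VVCAs \cite{BSV18}, the base of the exponential is exact for them as well.

A failure of uniform convergence would be harmless if it involved only auctions that no optimizer would select. The next theorem shows that it involves auctions that look essentially perfect. Let $\SW(v)$ be the optimal social welfare of profile $v$, which bounds the revenue of every individually rational mechanism on $v$.

\begin{theorem}\label{thm:erm}
For all $\epsilon,\delta\in(0,1)$ there are constants $C,m_0$ such that the following holds for all $m\ge m_0$ and \emph{all} $n\ge1$. Let the values be i.i.d.\ uniform on $[0,1]$, and let $\omega=\E_\D[\SW]=mn/(n+1)$. Some $\lambda$-auction has expected revenue at least $\omega-\epsilon m$. However:
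\begin{enumerate}
\item[(a)] If $N\le(n+1)^me^{-Cm^{3/4}}$, then with probability at least $1-\delta$ some $\lambda$-auction $A$ has
\[\E_\cS[\rev_A]\ge\E_\cS[\SW]-\epsilon m\quad\text{and}\quad\E_\D[\rev_A]\le\big(1-(n+1)^{-1-1/n}\big)\omega+\epsilon m.\]
\item[(b)] If $N\le n^me^{-Cm^{3/4}}$, then with probability at least $1-\delta$ some $\lambda$-auction $A$ has
\[\E_\cS[\rev_A]\ge\E_\cS[\SW]-\epsilon m\quad\text{and}\quad\E_\D[\rev_A]\le\epsilon m.\]
\end{enumerate}
\end{theorem}

With two bidders, for example, a near-maximizer of average revenue can earn almost nothing after $2^{m-o(m)}$ samples. It can still lose $19\%$ of the optimal revenue after $3^{m-o(m)}$ samples.

The exponent $3/4$ has a short explanation. The objective that an AMA maximizes fluctuates by about $\sqrt m$ between profiles. To control the outcome on the sample, we therefore favor the sample's allocations by about $\sqrt m$. A fresh profile has about $m^{3/4}$ items whose two best assignments are within $m^{-1/4}$ of each other, so it has $e^{\Theta(m^{3/4})}$ allocations within $\sqrt m$ of its best one. It is unaffected as long as the sample's allocations miss all of these. Reserve prices let us spread the sample's allocations uniformly over all $(n+1)^m$ possibilities, which gives the lower bound.

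The upper bound must rule out every other use of the $(n+1)^m$ boosts. We first prove that the allocation rule of any AMA satisfies a noise-sensitivity inequality: noise of size $\sigma$ reduces its effective number of outcomes to $(n+1)^me^{-\Omega(\sigma m)}$. The same noise costs only $O(\sigma^2m)$ in expected objective value. Taking $\sigma$ to be a small multiple of $m^{-1/4}$, we describe the objective to within a small multiple of $\sqrt m$ using few allocations. Finally, we recover the revenue from the objective by finite differences.

These theorems concern the sample average, which is the quantity analyzed in \cite{BSV16}. They do not say that the samples contain too little information. To make the distinction precise, we apply a hybrid argument of Cai and Daskalakis \cite{CD17}. Let $\widehat\D$ be the distribution that takes each item's values from an independently chosen member of $\cS$.

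\begin{theorem}\label{thm:recombine}
For every item-independent $\D$, a sample of size $O\big((m/\epsilon)^2(n^4+\log(m/\delta))\big)$ suffices for the following to hold with probability at least $1-\delta$: every AMA $A$ has $|\E_{\widehat\D}[\rev_A]-\E_\D[\rev_A]|\le\epsilon m$.
\end{theorem}

On every smooth distribution, then, recombining the samples saves an exponential factor that no analysis of the plain average can save.

\subsection{Additional Related Research}

Besides \cite{BSV16,BSV18}, the closest work is that of Dughmi, Han, and Nisan \cite[Proposition 3.1]{DHN14}. They give a discrete product distribution for one unit-demand buyer on which a menu of lotteries overfits any polynomial-size sample. The idea of tailoring the available outcomes to the sample appears there and in \cite{BSV16}, and our lower bound uses it too. Lin \cite{Lin22} shows that, for general learning problems, empirical risk minimization can need exponentially many samples on product distributions. These results exhibit hard instances. Theorem~\ref{thm:main} applies to each smooth distribution, concerns the standard deterministic classes, and has a matching upper bound.

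Estimators that exploit product structure are developed in \cite{CD17,GW18,GHTZ21,HMS26}. In particular, Gonczarowski and Weinberg \cite{GW18} learn near-optimal, approximately truthful auctions from polynomially many samples when all values are independent. Theorem~\ref{thm:recombine} is an application of this line of work.

Several of our tools are classical. The quantity bounded in Lemma~\ref{lem:cells} is an exponential of Sibson's information of order two \cite{Sibson69}, and the induction follows the usual tensorization of hypercontractivity \cite{Bonami70}. The upper brackets in Lemma~\ref{lem:brackets} resemble the small-cap constructions of convex geometry \cite{BL88}. Extracting nearly all welfare from many independent items goes back at least to Armstrong \cite{Armstrong99}.

\section{Preliminaries}

\subsection{Mechanism design background}

A profile is $v=(x_1,\dots,x_m)\in Q^m$, where $x_j=(v_{1j},\dots,v_{nj})$ and $v_{ij}$ is Bidder $i$'s value for item $j$. We write $x[i]$ for the $i$th coordinate of $x\in Q$. Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and let $e_0=0$.

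An allocation is a vector $o\in\cO=\{0,\dots,n\}^m$. Item $j$ goes to Bidder $o_j$, or is unsold if $o_j=0$. Let $K=|\cO|=(n+1)^m$. An AMA has weights $w_1,\dots,w_n>0$ and boosts $\lambda:\cO\to\R$. With the convention $w_0=v_{0j}=0$, put
\[s_o(v)=\sum_{j=1}^mw_{o_j}v_{o_jj},\qquad\Phi(v)=\max_{o\in\cO}\{s_o(v)+\lambda(o)\}.\]
We call $s_o(v)+\lambda(o)$ the \emph{score} of $o$. The auction selects an allocation $o(v)$ of maximum score, breaking ties by a fixed order on $\cO$. Let $\Phi_{-i}$ be the function $\Phi$ with $w_i$ replaced by $0$, and let $Y_i(v)=w_i\sum_jv_{ij}\one[o_j(v)=i]$. The payment rule of \cite{BSV16} charges Bidder $i$ the $i$th term of
\begin{equation}\label{eq:rev}
\rev_A=\sum_{i=1}^n\frac{Y_i-\Phi+\Phi_{-i}}{w_i}.
\end{equation}
Since $\Phi-Y_i\le\Phi_{-i}\le\Phi$, each bidder pays between zero and her value for what she wins. A $\lambda$-auction has all $w_i=1$. A VVCA has $\lambda(o)=\sum_ic_i(\{j:o_j=i\})$ for some functions $c_i$ on bundles.

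\subsection{Learning theory background}\label{sec:learning}

A \emph{bracket} $[L,U]$ is the set of functions $g$ with $L\le g\le U$ everywhere. Its \emph{width} is $\E_\D[U-L]$. If the width is at most $\gamma$ and the sample averages of $L$ and $U$ are within $t$ of their expectations, then $|\E_\cS[g]-\E_\D[g]|\le\gamma+t$ for every $g$ in the bracket.

We use Hoeffding's inequality and the following form of the Efron--Stein inequality \cite{BLM13}. If a function of $m$ independent variables changes by at most $1$ when any one variable is changed, its variance is at most $m/4$.

Two facts about pseudo-dimension are needed only for Theorem~\ref{thm:recombine}. First, suppose a class has $d$ real parameters, and comparing a function's value with a threshold takes $t$ arithmetic operations and comparisons. Then its pseudo-dimension is $O(dt)$ \cite[Theorem 8.4]{AB99}. Second, for a class of $[0,1]$-valued functions of pseudo-dimension $d$, a sample of size $O((d+\log(1/\delta))/\epsilon^2)$ gives uniform error at most $\epsilon$ with probability at least $1-\delta$ \cite{LLS01}.

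\section{The Sample Complexity of AMAs under Smooth Distributions}

\subsection{Upper Bound for AMAs and $\lambda$-Auctions}\label{sec:upper}

Throughout this section $\D$ is $B$-smooth. Scaling $(w,\lambda)$ by a positive number, or adding a constant to $\lambda$, does not change the auction. We may therefore assume that $1/H\le w_i\le1$ and $\max_o\lambda(o)=0$.

Let $\cF$ be the set of all functions $\Phi$ with $w\in[0,1]^n$ and $\max_o\lambda(o)=0$. Zero weights are allowed, so $\cF$ contains the functions $\Phi_{-i}$ as well. Every member of $\cF$ takes values in $[0,m]$ and, by the Efron--Stein inequality, has variance at most $m/4$. In view of \eqref{eq:rev}, we will bracket first $\cF$ and then the functions $Y_i$.

We begin with a way of adding noise to a single item. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:noise}
Let $\eta=1/(64nB^3)$ and let $1/\sigma$ be a positive integer. For each $j$ there is a Markov kernel $x\mapsto x'$ on $Q$, reversible with respect to $\pi_j$, with the following properties.
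\begin{enumerate}
\item[(i)] $\E_{x\sim\pi_j}\big\|\E[x'\mid x]-x\big\|_\infty\le n\sigma^2$.
\item[(ii)] For every bounded measurable $g\ge0$, the function $T_jg(x)=\E[g(x')\mid x]$ satisfies
\[\|T_jg\|_{L^2(\pi_j)}\le e^{-\eta\sigma}\,\frac{(n+1)\E_{\pi_j}[g]+\sup g}{2\sqrt{n+1}}.\]
\end{enumerate}
\end{lemma}

Let $v'$ be obtained from $v\sim\D$ by applying these kernels independently to all items, and let $T=T_1\cdots T_m$. Then $(v,v')$ and $(v',v)$ have the same law.

For any partition of $Q^m$ into $K$ cells, the $L^2$ norms of the cells' indicators sum to at most $\sqrt K$. The next lemma shows that, for the cells of an AMA, noise lowers this bound by a factor exponential in $\sigma m$.

\begin{lemma}\label{lem:cells}
For any $w\in[0,1]^n$ and any $\lambda$, the cells $X_o=\{v:o(v)=o\}$ satisfy
\[\sum_{o\in\cO}\|T\one_{X_o}\|_{L^2(\D)}\le\sqrt K\,e^{-\eta\sigma m}.\]
\end{lemma}

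\begin{proof}
Call a family $(g_o)_{o\in\cO}$ of nonnegative measurable functions on $Q^\ell$ \emph{admissible} if $\sum_og_o\le1$ everywhere and, for each $o$ and each $j\le\ell$, replacing $x_j$ by $e_{o_j}$ never decreases $g_o$.

The family $(\one_{X_o})$ is admissible. Indeed, replacing $x_j$ by $e_{o_j}$ raises by a common nonnegative amount the scores of all allocations that agree with $o$ on item $j$, and it raises no other score. So if $o$ was selected before the change, it is selected after it.

Put $\xi=\sqrt{n+1}\,e^{-\eta\sigma}$. We show by induction on $\ell$ that every admissible family on $Q^\ell$ has $\sum_o\|T_1\cdots T_\ell g_o\|_2\le\xi^\ell$. The case $\ell=0$ is immediate. For $\ell\ge1$ and $y\in Q^{\ell-1}$, define
\[\tilde g_o(y)=\|T_\ell\, g_o(y,\cdot)\|_{L^2(\pi_\ell)}.\]
Each function $g_o(y,\cdot)$ attains its supremum at one of $e_0,\dots,e_n$. Hence
\[\sum_o\sup g_o(y,\cdot)\le\sum_{i=0}^n\sum_og_o(y,e_i)\le n+1.\]
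Also $\sum_o\E_{\pi_\ell}[g_o(y,\cdot)]\le1$. Summing Lemma~\ref{lem:noise}(ii) over $o$ gives $\sum_o\tilde g_o(y)\le\xi$.

Both $T_\ell$ and the norm are monotone on nonnegative functions, so $(\tilde g_o/\xi)$ is admissible on $Q^{\ell-1}$. By Minkowski's inequality,
\[\big\|(T_1\cdots T_\ell g_o)(y,\cdot)\big\|_{L^2(\pi_\ell)}\le(T_1\cdots T_{\ell-1}\tilde g_o)(y).\]
Taking $L^2$ norms in $y$, summing over $o$, and applying the induction hypothesis completes the proof.
\end{proof}

We now use this inequality to bracket the objective.

\begin{lemma}\label{lem:brackets}
The class $\cF$ is covered by $\exp\big(O(m^4Ke^{-2\eta\sigma m})\big)$ brackets $[L,U]$ of width at most $n\sigma^2m+4$, where $U\in\cF$ and $-2\le L\le U$. The implied constant depends only on $n$.
\end{lemma}

\begin{proof}
Given a member of $\cF$, round each weight up to a multiple of $1/m$ and replace each $\lambda(o)$ by $\max\{\lceil\lambda(o)\rceil,-m\}$. This raises the function by an amount between $0$ and $2$. From now on, $w$, $\lambda$, and $\Phi$ denote the rounded objects. Put
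\[p=\frac{e^{2\eta\sigma m}}{m^2K}\le1.\]

\emph{The lower function.} For $\cC\subseteq\cO$, let $\Psi=\max_{o\in\cC}\{s_o+\lambda(o)\}$. Start with $\cC$ consisting of one allocation of boost $0$. As long as some $o$ has $\Pr[s_o+\lambda(o)\ge\Psi+1]>p$, add it to $\cC$. Each addition raises $\E_\D[\Psi]$ by more than $p$, and $0\le\Psi\le m$ throughout. So the process stops with $|\cC|\le1+m/p$.

\emph{The upper function.} For each $o\in\cO$, let $\lambda^+(o)$ be the largest integer $t\le0$ with $\Pr[s_o+t\ge\Psi+1]\le p$. By the stopping rule, $\lambda^+\ge\lambda$. Thus $U=\max_o\{s_o+\lambda^+(o)\}$ belongs to $\cF$, and $\Psi\le\Phi\le U$. The unrounded function lies in $[\Psi-2,U]$.

\emph{The number of brackets.} Both $\Psi$ and $U$ are determined by $w$ and the pairs $(o,\lambda(o))$ with $o\in\cC$. The logarithm of the number of choices is at most
\[n\ln(m+1)+(1+m/p)\ln\big((m+1)K\big)=O(m^4Ke^{-2\eta\sigma m}).\]

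\emph{The width.} Let $o(v)$ and $X_o$ be the allocation rule and the cells of $(w,\lambda^+)$. The set $Z_o=\{s_o+\lambda^+(o)\ge\Psi+1\}$ has probability at most $p$. By reversibility, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:cells},
\[\Pr[v'\in Z_{o(v)}]=\sum_o\langle T\one_{X_o},\one_{Z_o}\rangle\le\sqrt{pK}\,e^{-\eta\sigma m}=\frac1m.\]
The random variable $s_{o(v)}(v')+\lambda^+(o(v))-\Psi(v')$ is always at most $m$, and is less than $1$ unless $v'\in Z_{o(v)}$. Its expectation is therefore at most $2$. Since $v'\sim\D$, this expectation equals
\[\E_\D[U-\Psi]+\E\big[s_{o(v)}(v')-s_{o(v)}(v)\big].\]
Conditioning on $v$ and applying Lemma~\ref{lem:noise}(i) to each item shows that the last term is at least $-n\sigma^2m$. Hence $\E_\D[U-\Psi]\le n\sigma^2m+2$.
\end{proof}

The function $Y_i$ is a directional derivative of the convex function $\Phi$, so it lies between two finite differences. We will take steps of order $1/\sqrt m$, which are small enough to leave the distribution nearly unchanged. The following routine approximation, proved in Appendix~\ref{app}, keeps the steps inside the cube.

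\begin{lemma}\label{lem:smooth}
For each $\alpha\in(0,1)$ there is $M=M(n,B,\alpha)\ge1$ with the following property. For all $i$ and $j$, there is a smooth function $g_j$ on $\R^n$, supported in $[1/M,1-1/M]^n$, such that
\[0\le g_j(x)\le x[i]f_j(x)\text{ on }Q,\qquad\int_Q\big(x[i]f_j(x)-g_j(x)\big)\,dx\le\alpha,\qquad|\partial_ig_j|,|\partial_i^2g_j|\le M/B.\]
\end{lemma}

\begin{lemma}\label{lem:derivative}
Fix $n$, $B$, and $\alpha\in(0,1)$. There is $c'>0$ such that, for all large $m$, the class $\cF$ and all the functions $Y_i$ are covered by $\exp\big(Ke^{-c'm^{3/4}}\big)$ brackets of width at most $4\alpha m$. The endpoints of these brackets are $O(m^{3/2})$ in absolute value.
\end{lemma}

\begin{proof}
Take $M$ from Lemma~\ref{lem:smooth} and set
\[\theta=\frac\alpha M,\qquad h=\frac{\theta}{M\sqrt m},\qquad\frac1\sigma=\left\lceil\frac{\sqrt{2n}\,m^{1/4}}{\theta}\right\rceil.\]
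For large $m$, the brackets of Lemma~\ref{lem:brackets} have width at most $\theta^2\sqrt m\le4\alpha m$. We turn each of them into one bracket for each $Y_i$. Since $\sigma m=\Theta(m^{3/4})$, the total number of brackets will be as claimed.

Fix $i$ and let $u_j=g_j/f_j$, so that $0\le u_j(x_j)\le v_{ij}\le1$. Obtain $v^\pm$ from $v$ by adding $\pm h$ to $v_{ij}$ with probability $u_j(x_j)$, independently for each $j$. As $h\le1/M$, the result stays in $Q^m$. Write $P^\pm F(v)=\E[F(v^\pm)\mid v]$, and define
\[\widetilde Y(v)=w_i\sum_ju_j(x_j)\one[o_j(v)=i],\qquad D(v)=\sum_j\big(v_{ij}-u_j(x_j)\big).\]
Then $\widetilde Y\le Y_i\le\widetilde Y+D$ and $\E_\D[D]\le\alpha m$. Evaluating the score of $o(v)$ at $v^\pm$ gives $P^\pm\Phi\ge\Phi\pm h\widetilde Y$. So $\Phi\in[L,U]$ implies
\begin{equation}\label{eq:Ybracket}
\frac{L-P^-U}{h}\ \le\ Y_i\ \le\ \frac{P^+U-L}{h}+D.
\end{equation}
These endpoints depend on the auction only through $L$ and $U$, and they are $O(m^{3/2})$.

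It remains to bound the width. In $v^\pm$, item $j$ has density $f_j(1+\phi_j^\pm)$, where
\[\phi_j^\pm(x)=\frac{g_j(x\mp he_i)-g_j(x)}{f_j(x)}.\]
These functions have mean zero under $\pi_j$, and they satisfy $|\phi_j^\pm|\le Mh$ and $|\phi_j^++\phi_j^-|\le Mh^2$. We have $\E_\D[P^+U+P^-U-2U]=\E_\D[\chi U]$, where
\[\chi=\prod_j(1+\phi_j^+)+\prod_j(1+\phi_j^-)-2=\sum_{\emptyset\ne J\subseteq[m]}\Big(\prod_{j\in J}\phi_j^++\prod_{j\in J}\phi_j^-\Big).\]
The terms for different $J$ have mean zero and are orthogonal. Since $mM^2h^2=\theta^2\le1$ and $h\le\theta$,
\[\|\chi\|_2^2\le mM^2h^4+4\sum_{k\ge2}\frac{\theta^{2k}}{k!}\le\theta^4+4(e-2)\theta^4\le4\theta^4.\]
Because $U\in\cF$, it follows that $\E_\D[\chi U]\le\|\chi\|_2\sqrt{\Var(U)}\le\theta^2\sqrt m$. The width of \eqref{eq:Ybracket} is thus
\[\frac{\E_\D[\chi U]+2\E_\D[U-L]}{h}+\E_\D[D]\le\frac{3\theta^2\sqrt m}{h}+\alpha m=4\alpha m.\qedhere\]
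\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Lemma~\ref{lem:derivative} with $\alpha=\epsilon/(15nH)$, and let $c=c'/2$. By Hoeffding's inequality, the probability that the sample average of some endpoint differs from its expectation by more than $\alpha m$ is at most
\[4\exp\big(Ke^{-c'm^{3/4}}-\Omega(N/m)\big).\]
This is at most $\delta$ when $N\ge Ke^{-cm^{3/4}}$ and $m$ is large. Outside this event, every $\Phi$, $\Phi_{-i}$, and $Y_i$ has sample average within $5\alpha m$ of its expectation. By \eqref{eq:rev}, $\err(\cA,\cS)\le15nH\alpha m=\epsilon m$.
\end{proof}

\subsection{Lower Bound for $\lambda$-Auctions}\label{sec:lower}

We show that a $\lambda$-auction can follow one allocation rule on the sample and a different one on fresh profiles, while collecting nearly all the welfare of whichever rule it follows.

A \emph{reserve rule} is a matrix $r\in[0,1]^{n\times m}$. Put $r_{0j}=0$, and define
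\[y_{ij}=v_{ij}-r_{ij},\qquad G_j=\max_{0\le i\le n}y_{ij},\qquad G=\sum_jG_j,\qquad\loss_v(o)=\sum_j(G_j-y_{o_jj}).\]
The rule assigns each item $j$ to an index that attains $G_j$. Let $b_r(v)$ be the resulting allocation and $V_r(v)$ its welfare. When values have densities, the all-zero rule has $V_r=\SW$, and the all-one rule has $V_r=0$ almost surely.

\begin{definition}
For $\kappa,\tau>0$, a reserve rule is \emph{$(\kappa,\tau)$-tame} under $\D$ if, for all $j$ and all $\beta>0$,
\[\E\sum_{i=0}^ne^{-\beta(G_j-y_{ij})}\le1+\frac\kappa\beta\qquad\text{and}\qquad\Var(G_j)\le\tau^2.\]
\end{definition}

Letting $\beta\to\infty$ shows that a tame rule has ties with probability zero.

\begin{lemma}\label{lem:tame}
If every $\pi_j$ has density at most $B$, then every reserve rule is $(n(n+1)B,1/2)$-tame. For i.i.d.\ uniform values, every rule whose entries are all equal is $(2n,1/n)$-tame.
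\end{lemma}

\begin{proof}
Fix an item and drop the index $j$. The sum in the definition is at most $1+\sum_{i<k}e^{-\beta|y_i-y_k|}$. Each $y_i-y_k$ has density at most $B$, so each of these $n(n+1)/2$ terms has expectation at most $2B/\beta$. The maximum of the $y_i$ lies in $[0,1]$, so its variance is at most $1/4$.

Now take uniform values and a common reserve $t$. The winning index contributes $1$ to the sum. Conditioned on the other values, a bidder contributes at most $1/\beta$ in expectation on the event that she loses. Index $0$ contributes at most $n/\beta$ on the event that it loses, because $\max_iv_i$ has density at most $n$. Finally, $\max\{\max_iv_i-t,0\}$ is a $1$-Lipschitz function of $\max_iv_i$, whose variance is $n/((n+1)^2(n+2))\le1/n^2$.
\end{proof}

\begin{theorem}\label{thm:swap}
For all $\epsilon,\delta\in(0,1)$ and $\Gamma>0$ there are constants $C,m_0$ such that the following holds for all $m\ge m_0$ and all $n$. Let $\D$ be item-independent, and let $r,r'$ be $(\kappa,\tau)$-tame rules with $\max\{\kappa,n\}\,\tau\le\Gamma$. Suppose that $b_r(v)$ is uniformly distributed on a set of $R$ allocations. If $N\le Re^{-Cm^{3/4}}$, then with probability at least $1-\delta$ there are $\lambda$-auctions $A_1,A_2$ for which each of
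\[\E_\cS|\rev_{A_1}-V_r|,\qquad\E_\D|\rev_{A_1}-V_{r'}|,\qquad\E_\cS|\rev_{A_2}-V_{r'}|,\qquad\E_\D|\rev_{A_2}-V_r|\]
is at most $\epsilon m$.
\end{theorem}

\begin{proof}
Let $G'$ and $\loss'$ be the quantities defined by $r'$. Put $a=4/\sqrt{\epsilon\delta}$ and $\Delta=a\tau\sqrt m$. Call $v$ \emph{typical} if neither rule has a tie at $v$, and both $|G(v)-\E G|$ and $|G'(v)-\E G'|$ are less than $\Delta$. By Chebyshev's inequality, $v$ is typical with probability at least $1-2/a^2$. Let
\[\Near(v)=\{o\in\cO:\loss_v(o)\le4\Delta\}.\]

For $\cC\subseteq\cO$, let $A_\cC$ be the $\lambda$-auction in which $\lambda(o)$ is the largest of the following numbers that apply to $o$:
\begin{align*}
&2\Delta-\E G-\textstyle\sum_jr_{o_jj}&&\text{if }o\in\cC,\\
&-\E G'-\textstyle\sum_jr'_{o_jj}&&\text{for every }o,\\
&-\Delta&&\text{if }o\text{ sells nothing.}
\end{align*}

\begin{lemma}\label{lem:switch}
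Let $v$ be typical. If $b_r(v)\in\cC$, then $|\rev_{A_\cC}(v)-V_r(v)|\le4n\Delta$. If $\cC\cap\Near(v)=\emptyset$, then $|\rev_{A_\cC}(v)-V_{r'}(v)|\le4n\Delta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
The three kinds of boost give $o$ the scores
\[G(v)-\E G+2\Delta-\loss_v(o),\qquad G'(v)-\E G'-\loss'_v(o),\qquad-\Delta.\]
The best score of the second kind lies in $(-\Delta,\Delta)$ and is attained only by $b_{r'}(v)$. If $b_r(v)\in\cC$, the best score of the first kind lies in $(\Delta,3\Delta)$ and is attained only by $b_r(v)$, so the auction selects $b_r(v)$. If $\cC\cap\Near(v)=\emptyset$, all scores of the first kind are below $-\Delta$, so the auction selects $b_{r'}(v)$.

In both cases $\Phi(v)<3\Delta$. The allocation that sells nothing gives $\Phi_{-i}(v)\ge-\Delta$ for every $i$. By \eqref{eq:rev}, the revenue is within $4n\Delta$ of the welfare of the selected allocation.
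\end{proof}

\begin{lemma}\label{lem:near}
If $u$ and $v$ are independent draws from $\D$, then $\Pr[b_r(u)\in\Near(v)]\le e^{4\sqrt{a\Gamma}\,m^{3/4}}/R$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
The probability is at most $\E|\Near(v)|/R$. For any $\beta>0$, independence across items gives
\[\E|\Near(v)|\le e^{4\beta\Delta}\,\E\sum_oe^{-\beta\,\loss_v(o)}\le e^{4\beta\Delta}(1+\kappa/\beta)^m\le e^{4\beta\Delta+\kappa m/\beta}.\]
At $\beta=\sqrt{\kappa m/(4\Delta)}$, the exponent is $4\sqrt{\kappa m\Delta}=4\sqrt{a\kappa\tau}\,m^{3/4}$.
\end{proof}

Let $\cS=(v^1,\dots,v^N)$ and $C=4\sqrt{a\Gamma}+1$. Take $A_1=A_{\cC_1}$ and $A_2=A_{\cC_2}$, where
\[\cC_1=\{b_r(v^1),\dots,b_r(v^N)\},\qquad\cC_2=\cO\setminus\bigcup_t\Near(v^t).\]
A typical sample point falls under the first case of Lemma~\ref{lem:switch} for $A_1$ and under the second case for $A_2$. Now let $v$ be a typical fresh profile. It falls under the second case for $A_1$ unless some $b_r(v^t)$ lies in $\Near(v)$. It falls under the first case for $A_2$ unless $b_r(v)$ lies in some $\Near(v^t)$. By Lemma~\ref{lem:near} and a union bound, each exception has probability at most $e^{-m^{3/4}}$ over $\cS$ and $v$.

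Revenue and welfare lie in $[0,m]$. So each of the four quantities in the theorem has expectation, over $\cS$, at most
\[4n\Delta+\Big(\frac2{a^2}+e^{-m^{3/4}}\Big)m\le4a\Gamma\sqrt m+\frac{\epsilon\delta m}8+me^{-m^{3/4}}.\]
This is at most $\epsilon\delta m/4$ once $m\ge m_0(\epsilon,\delta,\Gamma)$. Markov's inequality and a union bound finish the proof.
\end{proof}

To make $R$ as large as possible, we need reserves under which all $n+1$ outcomes of each item are equally likely. Their existence is a case of a standard fact about power diagrams \cite{AHA98}. We include the short proof.

\begin{lemma}\label{lem:balanced}
Let $\D$ be item-independent with densities at most $B$. There is a reserve rule $r$ for which $b_r(v)$ is uniform on $\cO$. It satisfies $\E_\D[V_r]\ge m/(4B)$.
\end{lemma}

\begin{proof}
Fix an item and drop the index $j$. With $r_0=0$, consider the convex function on $\R^n$
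\[F(r)=\E\max_{0\le i\le n}(v_i-r_i)+\frac1{n+1}\sum_{i=0}^nr_i.\]
It is at least $(\max_{i\ge0}r_i-\min_{i\ge0}r_i)/(n+1)$, so it has a minimizer. Ties have probability zero, so $F$ is differentiable, with $\partial_iF=1/(n+1)-\Pr[i\text{ wins}]$. At the minimizer, every index therefore wins with probability $1/(n+1)$. Since both $0$ and $i$ sometimes win, $r_i\in[0,1]$. Doing this for each item makes $b_r(v)$ uniform on $\cO$.

The winning index $b$ satisfies $v_b-r_b\ge\frac1{n+1}\sum_i(v_i-r_i)$, and $\E[r_b]=\frac1{n+1}\sum_ir_i$. Hence $\E[v_b]\ge\frac1{n+1}\sum_{i\ge1}\E[v_i]$. Each $v_i$ has density at most $B$, so $\E[v_i]\ge1/(2B)$ and $\E[v_b]\ge1/(4B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $r$ be the rule of Lemma~\ref{lem:balanced}, and let $r'$ be the all-one rule. By Lemma~\ref{lem:tame}, Theorem~\ref{thm:swap} applies with $R=(n+1)^m$ and $\Gamma=n(n+1)B/2$. Use it with accuracy $\epsilon'=(1/(4B)-\epsilon)/4$ and failure probability $\delta/2$.

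The variance of $\E_\cS[V_r]$ is at most $m/4$. For large $m$, it follows that $\E_\cS[V_r]\ge m/(4B)-\epsilon'm$ with probability at least $1-\delta/2$. When both events occur,
\[\E_\cS[\rev_{A_1}]-\E_\D[\rev_{A_1}]\ge\frac m{4B}-3\epsilon'm>\epsilon m.\]
The auction $A_1$ belongs to both classes in the theorem.
\end{proof}

\begin{remark}
The lower bound uses only item-independence and the upper bound on the densities. The boosts it needs are $O(m)$ in absolute value.
\end{remark}

\subsection{Lower Bound for VVCAs}

\begin{proof}[Proof of the last statement of Theorem~\ref{thm:main}]
Bidder 1's values are independent across items and have densities at most $B$. Apply part (a), with one bidder, to these values. This gives a one-bidder $\lambda$-auction whose boosts are a function $c_1$ on bundles. Extend it to a VVCA with unit weights by setting, for $i\ge2$, $c_i(\emptyset)=0$ and $c_i(S)=-(m+1)$ for $S\ne\emptyset$. In $\Phi$ and in every $\Phi_{-k}$, giving a nonempty bundle to such a bidder scores strictly less than leaving it unsold. The VVCA therefore has the same revenue as the one-bidder auction on every profile.
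\end{proof}

\section{Consequences for Revenue Maximization}

\subsection{Maximizers of Average Revenue}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
We use three rules with a common reserve. By Lemma~\ref{lem:tame}, Theorem~\ref{thm:swap} applies to them with $\Gamma=2$, so its constants do not depend on $n$.
\begin{itemize}
\item Reserve $0$ has welfare $\SW$, and its allocation is uniform on $n^m$ allocations.
\item Reserve $t=(n+1)^{-1/n}$ has an allocation that is uniform on $\cO$. Its expected welfare is $m\int_t^1nz^n\,dz=(1-(n+1)^{-1-1/n})\omega$.
\item Reserve $1$ has welfare $0$.
\end{itemize}
For (a), take $A_2$ with reserve $t$ in $r$ and reserve $0$ in $r'$. For (b), take $A_1$ with reserve $0$ in $r$ and reserve $1$ in $r'$. Finally, consider $A_\emptyset$ with reserve $0$ in $r'$. By Lemma~\ref{lem:switch}, its expected revenue is at least $\omega-4n\Delta-2m/a^2\ge\omega-\epsilon m$.
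\end{proof}

\begin{remark}
For fixed $n$, the argument for (a) applies to every $B$-smooth distribution, with $r$ from Lemma~\ref{lem:balanced}. Each item is then unsold with probability $1/(n+1)$, and $v_{1j}$ has density at most $B$, so $\E_\D[\SW-V_r]\ge m/(2B(n+1)^2)$. Together with Theorem~\ref{thm:main}(b), this shows that $(n+1)^me^{-\Theta(m^{3/4})}$ is also the sample size at which all near-maximizers of average revenue become near-optimal.
\end{remark}

Theorem~\ref{thm:erm} concerns near-maximizers. Insisting on an exact maximizer does not remove the exponential, as the following simpler statement shows. It applies to any auction $A$, including one that is optimal on the sample.

\begin{theorem}\label{thm:exact}
Let the values be i.i.d.\ uniform, let $\gamma>0$, and let $\cS$ be any sample of size $N\le n^me^{-\gamma m}$. For every AMA $A$ there is an AMA $A'$, with the same weights and the same revenue on each profile in $\cS$, such that
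\[\E_\D[\rev_{A'}]\le\omega-\frac{\gamma^2m}{16n}\big(1-(n+1)e^{-\gamma m/2}\big).\]
\end{theorem}

\begin{proof}
For each profile in $\cS$, keep the selected allocation and one maximizer of each $\Phi_{-i}$. Obtain $A'$ by lowering all other boosts so far that they never attain a maximum. Revenue on $\cS$ is unchanged, and $A'$ uses at most $(n+1)N$ allocations.

Define $\loss$ by the all-zero rule. As in Lemma~\ref{lem:tame}, $\E\,e^{-\beta(G_j-v_{ij})}\le1/n+1/\beta$ for each bidder $i$. For $i=0$, the expectation is at most $\E\,e^{-\beta v_{1j}}\le1/\beta$. So for every fixed $o$ and $t>0$,
\[\Pr[\loss_v(o)\le t]\le\inf_{\beta>0}n^{-m}e^{\beta t+nm/\beta}=n^{-m}e^{2\sqrt{nmt}}.\]
Take $t=\gamma^2m/(16n)$. With probability at least $1-(n+1)e^{-\gamma m/2}$, every allocation used by $A'$ has welfare below $\SW(v)-t$. Revenue is at most welfare, which gives the bound.
\end{proof}

\subsection{Recombined Samples}

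\begin{proof}[Proof of Theorem~\ref{thm:recombine}]
Fix $j$. Let $\mathcal G_j$ be the class of functions $x\mapsto\rev_A(x,x_{-j})$ on $Q$, where $A$ ranges over all AMAs and $x_{-j}$ over all values for the other items. For $0\le k\le n$, let $o^k$ be the best allocation with $o_j=k$, with ties broken by the fixed order. It does not depend on $x$, and the auction selects one of $o^0,\dots,o^n$.

There are numbers $a_k,a_{ik},b_{ik}$, independent of $x$, with the following properties. The score of $o^k$ is $w_kx[k]+a_k$, where $x[0]=0$. Bidder $i$'s value for $o^k$ is $\one[k=i]\,x[i]+b_{ik}$. Also $\Phi_{-i}=\max_k\{\one[k\ne i]\,w_kx[k]+a_{ik}\}$. Given these $O(n^2)$ numbers, the weights, and the tie-breaking ranks of the $o^k$, we can evaluate \eqref{eq:rev} in $O(n^2)$ operations. So $\mathcal G_j$ has pseudo-dimension $O(n^4)$.

Let $\hat\pi_j$ be the empirical distribution of item $j$. Functions in $\mathcal G_j$ take values in $[0,m]$. By Section~\ref{sec:learning} and a union bound, with probability at least $1-\delta$ we have $|\E_{\hat\pi_j}[g]-\E_{\pi_j}[g]|\le\epsilon$ for all $j$ and all $g\in\mathcal G_j$. As in \cite[Lemma 1]{CD17}, replace $\pi_j$ by $\hat\pi_j$ one item at a time. Each replacement changes the expected revenue of any AMA by at most $\epsilon$, and $m$ replacements turn $\D$ into $\widehat\D$.
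\end{proof}

\section{Conclusion}

The exponential sample complexity at the top of the auction hierarchy is present for every smooth distribution with independent items. For a fixed number of additive bidders, average revenue becomes reliable at $(n+1)^me^{-\Theta(m^{3/4})}$ samples. A guarantee from fewer samples must use something specific about the optimizer, restrict the class, or replace the sample average by another estimator.

Our bounds are asymptotic in $m$, and we have not optimized the constants. Three questions remain. We do not know the second-order term for VVCAs. The upper bound assumes fixed $n$ and bounded weight ratios, whereas the lower bound for uniform values holds for all $n$. Finally, for exact maximizers of average revenue, our results place the base of the exponential between $n$ and $n+1$ without determining it.

\appendix
\section{Proofs from Section~\ref{sec:upper}}\label{app}

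\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Drop the index $j$. We use a lazy Metropolis-type chain. From $x$, choose $i\in[n]$ and $z\in[-\sigma,\sigma]$ uniformly. If $x+ze_i\in Q$, move there with probability $1/(2Bf(x))$. In all other cases stay at $x$.

When $x\sim\pi$, the density $f(x)$ cancels against the probability of moving, so the chain is reversible. Doubling the probability of moving still gives a reversible kernel $T'$, and $T=(I+T')/2$. Hence the spectrum of $T$ lies in $[0,1]$, and $\|Tg\|_2^2\le\langle g,Tg\rangle$.

(i) The expected displacement is zero unless $x$ is within $\sigma$ of the boundary of $Q$. That region has volume at most $2n\sigma$, and on it the expected displacement has norm at most $\sigma/(2Bf(x))$. Integrating against $f$ gives at most $n\sigma^2/B\le n\sigma^2$.

(ii) We first bound the probability of leaving a set. Let $\ell=1/\sigma$. For measurable $\psi:[0,1]\to\{0,1\}$, put $d(z)=\int_0^{1-z}|\psi(t+z)-\psi(t)|\,dt$. The triangle inequality gives $d(\ell z)\le\ell\,d(z)$ for $0\le z\le\sigma$. Therefore
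\[\iint|\psi(t)-\psi(t')|\,dt\,dt'=2\int_0^1d(z)\,dz\le2\ell^2\int_0^\sigma d(z)\,dz=\frac2\sigma\,\E_z[d(|z|)].\]
Let $X\subseteq Q$ be measurable and $a=\pi(X)$. Pass from $x$ to $y$ one coordinate at a time, and apply the last inequality on each axis-parallel line. This gives
\begin{align*}
2\,\vol(X)\,\vol(Q\setminus X)&=\iint_{Q\times Q}|\one_X(x)-\one_X(y)|\,dx\,dy\\
&\le\frac{2n}\sigma\,\E_{i,z}\int_{x,\,x+ze_i\in Q}|\one_X(x+ze_i)-\one_X(x)|\,dx\\
&=\frac{8nB}\sigma\Pr[x\in X,\ x'\notin X].
\end{align*}
Since $f\le B$, we obtain $\Pr[x\in X,\,x'\notin X]\ge\sigma a(1-a)/(4nB^3)=16\eta\sigma a(1-a)$. Consequently
\[\|T\one_X\|_2^2\le\langle\one_X,T\one_X\rangle\le a\big(1-16\eta\sigma(1-a)\big).\]

We claim that
\begin{equation}\label{eq:set}
\|T\one_X\|_2\le e^{-\eta\sigma}\,\frac{(n+1)a+1}{2\sqrt{n+1}}.
\end{equation}
If $a\le3/4$, then $\|T\one_X\|_2\le e^{-2\eta\sigma}\sqrt a$, and \eqref{eq:set} follows from the inequality of arithmetic and geometric means. If $a>3/4$, then $q=(n+1)a>3/2$, so $2\sqrt q/(q+1)\le0.98\le e^{-1/64}\le e^{-\eta\sigma}$. In this case \eqref{eq:set} follows from $\|T\one_X\|_2\le\sqrt a$.

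For general $g$, write $g=\int_0^{\sup g}\one[g>t]\,dt$. Minkowski's inequality and \eqref{eq:set}, applied to each level set, give (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The function $F(x)=x[i]f_j(x)$ takes values in $[0,B]$ and is $2B$-Lipschitz on $Q$ in the maximum norm. Let $\rho=\alpha/(10nB)$. Let $g_j$ be the convolution of $\max\{F-2B\rho,0\}\cdot\one_{[2\rho,1-2\rho]^n}$ with a fixed smooth probability density supported in $[-\rho,\rho]^n$.

Then $g_j$ is supported in $[\rho,1-\rho]^n$, and $0\le g_j\le F$ on $Q$. On $[3\rho,1-3\rho]^n$ we have $g_j\ge F-4B\rho$, and the rest of $Q$ has volume at most $6n\rho$. So $\int_Q(F-g_j)\le(4+6n)B\rho\le\alpha$. Differentiating the smooth density bounds $|\partial_ig_j|$ and $|\partial_i^2g_j|$ in terms of $n$, $B$, and $\rho$ alone. Any sufficiently large $M\ge1/\rho$ therefore works.
\end{proof}

\end{document}
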